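\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\Op}{O_{\mathbb{P}}(1)}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Cor}{C^{\mathrm{oracle}}_{\alpha}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{A counting proof of the efficiency of conformal quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sesia and Cand\`es (2019) showed that three variants of conformal quantile regression converge to the oracle prediction interval if the fitted quantiles are consistent. We prove their theorem by counting. When the calibration and test scores are sorted together, the points accepted before and after conformalization form two initial segments of the same list. The number of points affected by conformalization is therefore a difference of two counts, and both counts are close to one binomial variable. The proof takes about a page, uses no convergence result for empirical distribution functions or sample quantiles, and is the same for all three variants.
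\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Suppose we have observed $(X_i,Y_i)\in\mathbb{R}^d\times\mathbb{R}$, for $i=1,\dots,n$, and wish to predict $Y_{n+1}$ from $X_{n+1}$ with error probability $\alpha\in(0,1)$. Write $q_\tau(x)$ for the conditional $\tau$-quantile of the response. If these quantiles were known, we could report
\begin{align*}
  \Cor(x)=[\ell(x),u(x)], \qquad \ell=q_{\alpha/2}, \quad u=q_{1-\alpha/2}.
\end{align*}
Conformal quantile regression~\cite{romano,kivaranovic} estimates $\ell$ and $u$, and then corrects the estimates on held-out data to guarantee marginal coverage. Sesia and Cand\`es~\cite[Theorem~1]{sesia} proved that, for consistent estimates, the corrected interval approaches $\Cor$.

The coverage guarantee comes from a short argument about the rank of the test point~\cite{vovk2005}. The efficiency theorem is usually proved by other means, through the asymptotics of sample quantiles. This note shows that the rank argument gives efficiency as well.

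\subsection{Conformal quantile regression} \label{sec:cqr}

The indices $1,\dots,n$ are divided, independently of the data, into a training set $\mathcal{I}_1$ and a calibration set $\mathcal{I}_2$. Let $\mathcal{T}$ consist of the split, the training data and any randomness used in fitting. A black box turns $\mathcal{T}$ into estimates $\hat\ell$, $\hat u$ and, if needed, $\hat q_{1/2}$. The three methods in~\cite{sesia} differ only through a pair of weight functions:
\begin{align*}
  (a,b)=
  \begin{cases}
    (1,\;1) & \text{for CQR~\cite{romano}},\\
    (\hat q_{1/2}-\hat\ell,\;\hat u-\hat q_{1/2}) & \text{for CQR-m~\cite{kivaranovic}},\\
    (\hat u-\hat\ell,\;\hat u-\hat\ell) & \text{for CQR-r~\cite{sesia}}.
  \end{cases}
\end{align*}
Each $i\in\mathcal{I}_2\cup\{n+1\}$ has the conformity score
\begin{align} \label{eq:score}
  E_i=\max\left\{\frac{\hat\ell(X_i)-Y_i}{a(X_i)},\ \frac{Y_i-\hat u(X_i)}{b(X_i)}\right\}.
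\end{align}
Put $m=|\mathcal{I}_2|+1$ and $k=\lceil(1-\alpha)m\rceil$. Let $\hat Q$ be the $k$-th smallest\footnote{The definition in~\cite{sesia} reads ``largest'', a misprint; the proof there uses the $k$-th smallest.} of $\{E_i\}_{i\in\mathcal{I}_2}$, which exists once $m\geq 1/\alpha$. The output is
\begin{align*}
  \hat C_\alpha(x)=\left[\hat\ell(x)-\hat Q\,a(x),\ \hat u(x)+\hat Q\,b(x)\right],
\end{align*}
taken to be empty if the endpoints are reversed. From now on, $(X,Y,E)=(X_{n+1},Y_{n+1},E_{n+1})$, and a function written without its argument is evaluated at $X$.

We keep two conventions that are implicit in~\cite{sesia}. The first is that the weights are positive. The second is that $\P{Y\in\{\ell,u\}}=0$, so the oracle has coverage exactly $1-\alpha$, as the original proof requires. This also gives $\ell<q_{1/2}<u$ almost surely. Appendix~\ref{app:remarks} shows that the second convention can be dropped for CQR, but not in general for the other two methods.

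\section{Theoretical analysis} \label{sec:theory}

The hypotheses are those of~\cite{sesia}. The second of them bounds the density of the scores from below near zero. It is stated there for the fitted score $E$, but applied to the \emph{oracle score} $E^*$, which is $E$ with every fitted quantile replaced by the true one. We allow both readings.

\begin{assumption}[i.i.d.] \label{as:iid}
The pairs $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ are independent, with a common law that does not depend on $n$.
\end{assumption}

\begin{assumption}[regularity] \label{as:reg}
Either for $\tilde E=E$ or for $\tilde E=E^*$, there are constants $c,\delta>0$, independent of the sample sizes, such that
\begin{align*}
  \P{s\leq \tilde E\leq s' \mid \mathcal{T}}\geq c\,(s'-s) \qquad \text{whenever } -\delta<s<s'<\delta.
\end{align*}
\end{assumption}

\begin{assumption}[consistency] \label{as:cons}
There are numbers $\eta,\rho$, tending to zero as $|\mathcal{I}_1|\to\infty$, such that each of $\hat\ell(X)-\ell(X)$ and $\hat u(X)-u(X)$ has, with probability at least $1-\rho$, conditional mean square at most $\eta$ given the fitted functions.
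\end{assumption}

In one case, CQR-m with $\tilde E=E^*$, Assumption~\ref{as:reg} involves the true median, and we understand Assumption~\ref{as:cons} to cover $\hat q_{1/2}$ too. The statement would otherwise be false (Appendix~\ref{app:remarks}). With $\tilde E=E$, the median estimate need not be consistent.

\begin{theorem}[Sesia and Cand\`es] \label{thm:main}
Let Assumptions~\ref{as:iid}--\ref{as:cons} hold, and let $L$ denote Lebesgue measure. For each of CQR, CQR-m and CQR-r,
\begin{align*}
  L\left(\hat C_\alpha(X_{n+1})\sd \Cor(X_{n+1})\right)=\op
\end{align*}
when $|\mathcal{I}_1|$ and $|\mathcal{I}_2|$ tend to infinity, at any relative rate.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Its main step is a finite-sample inequality that needs neither regularity nor consistency:
\begin{align} \label{eq:key}
  \P{E \text{ is strictly between } 0 \text{ and } \hat Q}
  \ \leq\ \P{Y\in[\hat\ell,\hat u]\sd[\ell,u]}+\frac{2}{\sqrt m}.
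\end{align}
In words, conformalization overturns the decision of the black box hardly more often than the oracle would. Consistency makes the right-hand side small. Regularity then forces $\hat Q$ to be small: if $\tilde E=E$, for instance, the left-hand side is at least $c\,\mathbb{E}[\min\{|\hat Q|,\delta\}]$.

The ingredients of~\eqref{eq:key} are familiar. The symmetry of ranks is the basis of conformal prediction~\cite{vovk2005}, and the view of these methods as choosing among nested sets is developed in~\cite{gupta}. The closest result we know is Proposition~3 of Isaev et al.~\cite{isaev}, which uses nesting to bound the average conditional coverage error of CQR without first locating $\hat Q$. For continuous scores, a bound like~\eqref{eq:key} could also be derived from the beta law of the coverage given the data~\cite{vovk2012}. What we add is the direct count, and its use as a replacement for the quantile analysis in Theorem~\ref{thm:main}.

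\section{Comparison with earlier proofs}

\subsection{The original proof}

The argument in~\cite{sesia} follows that of Lei et al.~\cite[Theorem~3.4]{lei}. It discards the calibration points at which the black box is inaccurate, and bounds their number by Hoeffding's inequality. It then compares the fitted and oracle sample quantiles on the remaining points, accounts for the discarded points by shifting the quantile level in both directions, and invokes the consistency of sample quantiles. None of these steps appears in our proof. We retain only the initial reduction to $\hat Q=\op$.

The original argument is written out for CQR, and the other two cases are described as analogous. Here they need no separate treatment, because the count involves only the order and the signs of the scores, and the signs do not depend on the weights.

\subsection{Later proofs}

Angelopoulos, Barber and Bates~\cite[Proposition~5.5]{book} treat CQR under a positive conditional density. They rely on a general theory that passes from convergence of the score distributions to convergence of the conformal threshold. Yao, He and Gastpar~\cite{yao} and Isaev et al.~\cite{isaev} obtain rates, under upper and lower bounds on the conditional law of the response. These proofs control two approximations, of the empirical score distribution by its population version and of that by the oracle score distribution, and convert both into statements about quantiles. The proof below approximates no distribution function. Its only estimate of sampling error is the variance of a $\mathrm{Binomial}(m,1-\alpha)$ variable, which does not involve the black box.

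Zhai, Cheng and Wu~\cite[Equation~(1)]{zhai}, working with time series, give a very short reduction to the sample quantile of the oracle scores. That quantile must still be analyzed, and the reduction needs the fitted quantiles to converge uniformly in $x$, which Assumption~\ref{as:cons} does not provide.

\section{Conclusion}

Validity and efficiency of conformal quantile regression can be read from the same sorted list of $m$ scores. Validity holds because the test point is among the first $k$ with probability $k/m$. Efficiency holds because the scores change sign within $o_{\mathbb{P}}(m)$ places of position $k$, so the test point rarely falls in between. Consistency is used only as convergence in probability at the test point, and Assumption~\ref{as:cons} may be weakened accordingly.

\clearpage
\appendix

\section{Proofs} \label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
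Let $D=|\hat\ell-\ell|+|\hat u-u|$. Assumption~\ref{as:cons} and Markov's inequality give $\P{D>\epsilon}\leq 2\rho+8\eta/\epsilon^2$ for all $\epsilon>0$, so $D=\op$. Comparing endpoints,
\begin{align*}
  L\left(\hat C_\alpha(X)\sd\Cor(X)\right)\leq D+(a+b)\,|\hat Q|,
\end{align*}
and $a+b\leq 2+2(u-\ell+D)=\Op$. It remains to prove that $\hat Q=\op$.

\begin{enumerate}[(i)]
\item \emph{The test score is rarely between $0$ and $\hat Q$.}
List the $m$ indices in $\mathcal{I}_2\cup\{n+1\}$ by increasing score, breaking ties uniformly at random. Consider the subsets
\begin{align*}
  A=\{\text{the first $k$ indices}\},\qquad
  B=\{i: E_i\leq 0\},\qquad
  S=\{i: Y_i\in\Cor(X_i)\}.
\end{align*}
Both $A$ and $B$ are initial segments of the list, so
\begin{align} \label{eq:count}
  |A\sd B|=\big||B|-k\big|\leq |B\sd S|+\big||S|-k\big|.
\end{align}
The variable $|S|$ is $\mathrm{Binomial}(m,1-\alpha)$. Its mean is within $1$ of $k$ and its variance is at most $m/4$, so the last term has expectation at most $1+\sqrt m/2\leq 2\sqrt m$. Take expectations in~\eqref{eq:count} and divide by $m$. Since the $m$ points are exchangeable given $\mathcal{T}$,
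\begin{align*}
  \P{n+1\in A\sd B}\leq\P{n+1\in B\sd S}+2/\sqrt m.
\end{align*}
If $0<E<\hat Q$, fewer than $k$ calibration scores are at most $E$, and $n+1\in A\setminus B$. If $\hat Q<E<0$, at least $k$ of them are below $E$, and $n+1\in B\setminus A$. As $E\leq0$ means $Y\in[\hat\ell,\hat u]$, we have proved~\eqref{eq:key}.

The event on the right of~\eqref{eq:key} implies $\min\{|Y-\ell|,|Y-u|\}\leq D$. This minimum is almost surely positive and has a fixed law, while $D=\op$. Hence both sides of~\eqref{eq:key} tend to zero.

\item \emph{Therefore $\hat Q$ is small.}
We have $E-\tilde E=\op$. This is trivial if $\tilde E=E$. If $\tilde E=E^*$, it holds because the score~\eqref{eq:score} is continuous in the quantiles wherever the weights are positive, as the oracle weights are. Fix $0<t<\delta/2$, and let $J=[t,2t]$ if $\hat Q>0$ and $J=[-2t,-t]$ otherwise. Given $\mathcal{T}$, the variables $\tilde E$ and $\hat Q$ are independent. By Assumption~\ref{as:reg} and step~(i),
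\begin{align*}
  ct\,\P{|\hat Q|>3t}
  &\leq \P{|\hat Q|>3t,\ \tilde E\in J}\\
  &\leq \P{E \text{ is strictly between } 0 \text{ and } \hat Q}+\P{|E-\tilde E|\geq t}\longrightarrow 0.
\end{align*}
\end{enumerate}
Since $t$ can be arbitrarily small, $\hat Q=\op$.
\end{proof}

\section{Supplementary remarks} \label{app:remarks}

The proof above does not use these remarks. They check that nothing was lost in making the hypotheses of~\cite{sesia} precise.

\subsection{Other readings of the hypotheses}

\paragraph{Crossing quantiles.}
Positivity of the weights was used only at the test point. It is therefore enough that $\P{a>0,\,b>0}\to1$, with any fixed value given to a score whose denominator vanishes. For CQR-r this is automatic, since $\ell<u$ and $D=\op$.

\paragraph{Unconditional densities.}
Suppose the bound in Assumption~\ref{as:reg} is imposed on the unconditional law of $E$ (with a consistent median, for CQR-m). Since $E-E^*=\op$, every closed interval $J\subset(-\delta,\delta)$ has $\P{E^*\in J}\geq\limsup\P{E\in J}\geq cL(J)$. Thus Assumption~\ref{as:reg} holds with $\tilde E=E^*$.

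\paragraph{Atoms at the oracle endpoints.}
These can be allowed whenever $1/a+1/b=\Op$. This is always so for CQR, and it is so for the other methods if the weights converge in probability to positive oracle weights. One splits~\eqref{eq:count} into its two halves:
\begin{align*}
  |A\setminus B|\leq |S\setminus B|+(k-|S|)_+,\qquad
  |B\setminus A|\leq |B\setminus S|+(|S|-k)_+ .
\end{align*}
They hold for every initial segment $B$ and every set $S$. Fix $0<t<\delta/3$. In the first, take $B=\{i:E_i\leq t\}$ and define $S$ by the closed oracle interval, whose coverage is at least $1-\alpha$. In the second, take $B=\{i:E_i<-t\}$ and use the open interval, whose coverage is at most $1-\alpha$. Taking expectations as in step~(i) gives
\begin{align*}
  \P{t<E<\hat Q}&\leq\P{Y\in[\ell,u],\ E>t}+2/\sqrt m,\\
  \P{\hat Q<E<-t}&\leq\P{Y\notin(\ell,u),\ E<-t}+2/\sqrt m.
\end{align*}
Both events on the right imply $D>t\min\{a,b\}$, which has vanishing probability. Step~(ii) now applies with $J=\pm[2t,3t]$ and the event $|\hat Q|>4t$.

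\subsection{Readings under which the statement fails}

In both examples, $|\mathcal{I}_1|=|\mathcal{I}_2|=n/2$ and Assumptions~\ref{as:iid} and~\ref{as:cons} hold, the latter for $\hat\ell$ and $\hat u$.

\paragraph{Atoms with vanishing weights.}
Let $\alpha<1/2$ and $X\sim\mathrm{Unif}[-1,1]$. When $X\leq0$, let $Y\sim\mathrm{Unif}[-1,1]$ and let the fitted quantiles be exact. This gives Assumption~\ref{as:reg} with $\tilde E=E$. When $X>0$, let $Y=0$ and $(\hat\ell,\hat q_{1/2},\hat u)=(1+X,2+X,3+X)/n$. The CQR-m and CQR-r scores exceed $1/2$ whenever $X>0$, so $\mathbb{P}[\hat Q>1/2]\to1$. On the event $\{X\leq0,\ \hat Q>1/2\}$, the output is at least $3/2$ times as long as the oracle interval.

\paragraph{An inconsistent median, or a non-uniform density bound.}
Consider CQR-m with $\alpha=1/2$, and let $Y$ be uniform on $[0,3]\cup[4,5]$, independently of $X$. Then $(\ell,q_{1/2},u)=(1,2,3)$, and $E^*$ has density at least $1/4$ on $(-1,1)$. Take $(\hat\ell,\hat q_{1/2},\hat u)=(1,\,1+n^{-2},\,3)$. For each $n\geq 2$, the score $E$ has density at least $n^{-2}/4$ on $(-1/2,1/2)$. However, $\P{0<E\leq1/2}=n^{-2}/8$, so with probability tending to one no calibration score lies in $(0,1/2]$. Since $\P{E\leq0}=1/2$, it follows that $\mathbb{P}[\hat Q>1/2]\to1/2$. On that event the upper endpoint exceeds $u$ by more than $1/2$. Thus the condition on the median cannot be omitted when $\tilde E=E^*$, and $c$ cannot be allowed to depend on $n$ when $\tilde E=E$.

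\end{document}
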